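# FROM UNIQUE TO NONUNIQUE RESPONSES: HOW MUCH PREDICTION CAN HELP FIXED-BUDGET TRACKING IN BI-LEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Single-loop bi-level methods track a lower-level response with a fixed number of gradient evaluations per iteration. The recent SUPRO method adds a learned predictor, and its tracking bound improves if the predictions are accurate. We ask how accurate they can be under its assumptions: Lipschitz gradients and a uniform Polyak–Łojasiewicz (PL) inequality. We fix the problem and a Lipschitz upper path, traverse the path in $T$ steps from an exact response, and measure the cumulative lower-level gap $R_T$. Gradient corrections alone give $R_T=O(1/T)$.

If the response is unique and the budget exceeds a threshold set by the condition number, linear extrapolation gives $R_T=o(1/T)$, and $TR_T$ is summable over dyadic horizons. This roughly logarithmic gain is sharp. Our main result is that without uniqueness the gain can vanish. For every fixed-budget first-order method that queries the current upper iterate and has finitely many random seeds per horizon, we construct one problem with $R_T=\Omega(1/T)$ for all $T$. Its condition number is an absolute constant, and its solution sets are convex and have a common point. The lower bounds hold on $\ell_2$, and in finite dimension over any finite range of horizons.

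## 1 INTRODUCTION

Many learning problems choose one set of variables according to the outcome of training another. Bi-Level Optimization (BLO) describes them as

$$\min_{x,y}\ F(x,y)\qquad\text{s.t.}\qquad y\in\mathcal S(x):=\arg\min_z f(x,z).\tag{1}$$

Value-function methods need an approximate lower-level solution, or response, $\xi_t$ at every upper iterate $x_t$ (Shen & Chen, 2023). Single-loop variants compute it from a fixed number of gradients. The resulting error in the upper update is controlled by the gap $\Delta_t=f(x_t,\xi_t)-\min_zf(x_t,z)$.

Tracking rules fall into two groups. Reactive rules apply gradient steps to the previous response, while predictive rules first guess where the response has moved. SUPRO (Anonymous, 2027) compares both candidates and learns the predictor online. With exact initialization, zero safeguard tolerance and a sufficient budget, its Theorem 4.2 bounds $\sum_t\Delta_t$ by a constant times $\min\{V_T,E_T\}$. Here $V_T$ sums the squared response displacements, and $E_T$ sums the squared errors in predicting them. The analysis allows nonunique responses. Its authors note that they do not prove that $E_T$ is small.

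A worst-case analysis at one step size says little about this issue. A response that turns at every step is unpredictable, but the same response becomes easy to predict once the steps are shortened. We therefore choose the problem before the step size and ask: *on a fixed problem, does prediction beat reaction when the upper steps are small enough?*

The answer depends on uniqueness. Our contributions, all for a prescribed Lipschitz upper path, are as follows:

- For unique responses and a sufficient fixed budget, we show that linear extrapolation improves on the reactive rate for every problem. The gain is logarithmic in $T$ at most scales, and no second derivatives are needed.
- We prove a matching converse in unrestricted dimension. No fixed-budget predictor, learned or otherwise, has a better guarantee across scales.
- For nonunique responses, we construct a single problem on $\ell_2$ on which a given fixed-budget method has gap $\Omega(T^{-2})$ in every round of every horizon. If the method may also query earlier upper iterates, this holds at infinitely many horizons.
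- We show that one exact nearest-point computation per round restores the gain along a sequence of horizons. The obstruction thus comes from what gradients reveal about the solution sets.

## 2 RELATED WORKS

**Time-Varying Optimization.** Prediction-correction methods improve the order of the tracking error under strong convexity and bounds on higher derivatives (Simonetto et al., 2016; Bastianello et al., 2023). Zhang et al. (2017) bound dynamic regret by squared path length, also for some convex problems with nonunique minimizers. Kamijima et al. (2026) study accelerated tracking without strong convexity. The closest lower bound is that of Madden et al. (2021), whose strongly convex instance is built for a given drift per step. Our instances must be hard at all step sizes at once.

**Quantitative Differentiation.** Lipschitz curves are nearly straight at most locations and scales (Dorronsoro, 1985; Jones, 1990). The same principle underlies selective prediction (Drucker, 2013; Qiao & Valiant, 2019), and fixed instances also beat minimax rates in statistics (Brown et al., 1997). Lemma A.1 is a sampled version of this classical estimate, and Proposition 4.5 adapts its energy-increment argument to moving sets. Our main theorem shows that the principle fails for PL solution sets observed through a fixed number of gradients per round.

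**Oracle Lower Bounds.** Yue et al. (2023) and Pan & Li (2026) prove lower bounds for static PL minimization and minimax problems. We use standard chains and resisting oracles (Nemirovski & Yudin, 1983; Nesterov, 2004; Carmon et al., 2020). Our smoothing follows the idea of the regularized distance (Stein, 1970). The triangular pattern of sums in (3) is familiar from James (1964).

## 3 THE PROPOSED CONSTRUCTION

### 3.1 Fixed-Budget Tracking on a Fixed Problem

The lower variable lies in $\mathcal H=\mathbb R^{d_y}$ or $\ell_2$. Fix a $1$-Lipschitz path $x:[0,1]\to\mathbb R^{d_x}$, and at horizon $T$ put $x_t=x(t/T)$.

A *$K$-query method*, with $K\ge1$, receives $T$, the path and a point $\xi_0\in\mathcal S(x_0)$. In round $t=1,\dots,T$ it evaluates $f$ and $\nabla f$ at $K$ adaptively chosen points $(x_t,z)$, and then outputs $\xi_t$. A method *with look-back* may place these queries at any of $x_1,\dots,x_t$. Memory and computation are unrestricted. The method may use a random seed from a finite set that depends on $T$. We measure

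$$G(x,z):=f(x,z)-\min_{z'}f(x,z'),\qquad \Delta_t:=G(x_t,\xi_t),\qquad R_T:=\sum_{t=1}^T\Delta_t.\tag{2}$$

Along a prescribed path, the response update of SUPRO is such a method, with $K$ counting all its evaluations of $f$ and $\nabla f$.

### 3.2 Solution Sets with Temporary and Permanent Coordinates

To be hard at every horizon, a problem must force new motion at every time scale. For a unique response, the squared speeds of these motions add up, while the total speed is bounded. A moving set can avoid this accumulation.

Let $s$ be a scalar upper variable, and let $1=h_1>h_2>\cdots$ be rapidly decreasing powers of two. Level $k$ has one *permanent* coordinate $u_k\in[0,h_k]$ and *temporary* coordinates $r_{k,i}\ge0$ for $1\le i\le1/h_k$. The solution set at $s$ is given by

$$r_{k,i}+\sum_{l\ge k}u_l\ \ge\ h_k-|s-ih_k|\qquad\text{for all }k,i.\tag{3}$$

An increase in $u_l$ counts toward all levels $k\le l$. This makes the set $1$-Lipschitz in $s$, however many levels there are.

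A method whose step is somewhat longer than $h_j$ meets a new level-$j$ constraint in each round. Raising $r_{j,i}$ satisfies that one constraint, whereas raising $u_j$ would satisfy all of them. We build an objective whose gradients disclose the direction $u_j$ only very close to the solution set. We also arrange that $K$ queries cannot get that close.

### 3.3 From Solution Sets to a Smooth PL Objective

Let $\mathcal C(s)$, $s\in\mathbb R$, be nonempty closed convex sets that are $1$-Lipschitz in the Hausdorff distance $d_H$. For each scale $\rho\in2^{\mathbb Z}$ and time $\sigma\in(\rho/64)\mathbb Z$, choose nonempty closed convex sets with

$$\mathcal D_{\rho,\sigma}\subseteq\mathcal C_{\rho,\sigma},\qquad d_H(\mathcal C_{\rho,\sigma},\mathcal C(\sigma))\le\rho/64.\tag{4}$$

For $0<\alpha<\beta$, fix a smooth function $\chi_{\alpha,\beta}$ that equals $0$ up to $\alpha$, equals $1$ from $\beta$ on, and has positive derivative in between. Fix a smooth $\psi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{n\in\mathbb Z}\psi(\cdot-n)=1$. Define

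$$\Theta(a,b):=\chi_{1/8,1/4}(a)\,\chi_{1,30}(b)+\chi_{1,5}(a)\,\chi_{20,25}(b),$$

$$\Phi(s,y):=\sum_\rho\rho^2\sum_\sigma\psi\Big(\frac{64(s-\sigma)}{\rho}\Big)\,\Theta\Big(\frac{\operatorname{dist}(y,\mathcal C_{\rho,\sigma})}{\rho},\frac{\operatorname{dist}(y,\mathcal D_{\rho,\sigma})}{\rho}\Big).\tag{5}$$

Lemma A.2 shows that $\Phi$ has a Lipschitz gradient and is PL with solution sets $\mathcal C(s)$. Each term pulls toward the chosen subset $\mathcal D_{\rho,\sigma}$ alone whenever that subset is at most four times as far away as $\mathcal C_{\rho,\sigma}$. This lets us decide which solutions the gradients lead to.

## 4 NON-ASYMPTOTIC THEORY OF THE PREDICTION GAIN

**Assumption 4.1 (Lower-level regularity).** The gradient $\nabla f$ is $L$-Lipschitz in $(x,z)$. For all $x$ and $z$, the set $\mathcal S(x)$ is nonempty and $\frac12\|\nabla_zf(x,z)\|^2\ge\mu G(x,z)$, where $0<\mu\le L$.

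These are the lower-level assumptions of Anonymous (2027), stated globally and with a common Lipschitz constant. Put $\kappa=L/\mu$ and $q=(1-1/\kappa)^K$. Let $\mathsf{GD}_x^K$ denote $K$ gradient steps with step size $1/L$. We use the standard consequences

$$\tfrac\mu2\operatorname{dist}(z,\mathcal S(x))^2\le G(x,z)\le\tfrac L2\operatorname{dist}(z,\mathcal S(x))^2,\qquad G(x,\mathsf{GD}_x^K(z))\le qG(x,z),\tag{6}$$

$$d_H(\mathcal S(x),\mathcal S(x'))\le\kappa\|x-x'\|,\qquad\big|\sqrt{G(x,z)}-\sqrt{G(x',z)}\big|\le\tfrac{L}{\sqrt{2\mu}}\|x-x'\|.\tag{7}$$

See Karimi et al. (2016) and Anonymous (2027, Lemmas A.1, A.2, A.4 and A.7), whose proofs carry over to $\ell_2$.

For the reactive rule $\xi_t=\mathsf{GD}_{x_t}^K(\xi_{t-1})$, these give $\sqrt{\Delta_t}\le\sqrt q\,\big(\sqrt{\Delta_{t-1}}+L/(\sqrt{2\mu}\,T)\big)$. Hence $\Delta_t=O(T^{-2})$ and $TR_T=O(1)$. The reactive rule has exactly this order on $f=(z-x)^2/2$ with $x(s)=s$.

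**Unique responses.** Here the simplest predictor improves on the reactive rate.

**Theorem 4.2 (Summable gain).** *Suppose Assumption 4.1 holds, $\mathcal S(x(s))=\{z^\star(s)\}$ for all $s\in[0,1]$, and $K\ge\kappa\ln(36\kappa)$. Put $\xi_{-1}=\xi_0$, and let $\xi_t$ be any point with*

$$f(x_t,\xi_t)\le f\big(x_t,\mathsf{GD}_{x_t}^K(2\xi_{t-1}-\xi_{t-2})\big).\tag{8}$$

*Then*

$$\sum_{j\ge0}\ \max_{2^j\le T<2^{j+1}}TR_T\ \le\ 2592\,Lq\int_0^1\|\dot z^\star(s)\|^2ds\ \le\ 2592\,Lq\kappa^2.\tag{9}$$

In particular $R_T=o(1/T)$, and $TR_T=O(1/n)$ throughout at least half of the first $n$ dyadic ranges. Condition (8) follows from the zero-tolerance safeguard of SUPRO when the predicted displacement is $\xi_{t-1}-\xi_{t-2}$.

In both lower bounds below, $d_x=1$, $x(s)=s$ and $\xi_0=0\in\mathcal S(0)$. The constants $L_0,\mu_0,c_0>0$ are absolute, and the conclusions hold for every seed.

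**Theorem 4.3 (Summability is sharp).** *Let $\varepsilon_j\ge0$ satisfy $\sum_{j\ge1}\varepsilon_j\le1$. For every $K$-query method, even with look-back, there is an $f$ on $\mathbb R\times\ell_2$ that satisfies Assumption 4.1 with $(L_0,\mu_0)$, has unique responses, and forces*

$$TR_T\ge c_0\,4^{-K}\varepsilon_j\qquad\text{for every }T=2^j,\ j\ge1.\tag{10}$$

Taking $\varepsilon_j\propto j^{-1-\eta}$, for any $\eta>0$, limits the gain to order $(\log T)^{1+\eta}$ at all dyadic horizons.

**Nonunique responses.** Our main result removes the gain entirely.

**Theorem 4.4 (No gain without uniqueness).** *For every $K$-query method there is an $f$ on $\mathbb R\times\ell_2$ that satisfies Assumption 4.1 with $(L_0,\mu_0)$, has convex solution sets with a common point, and forces*

$$\Delta_t\ge c_0\,64^{-K}\,T^{-2}\qquad\text{for all }t=1,\dots,T.\tag{11}$$

*This holds (a) for every $T\ge1$ if the method has no look-back, and (b) for infinitely many $T$ if it has look-back.*

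The condition number does not grow with $K$, so the theorem covers budgets far above the threshold in Theorem 4.2. Any SUPRO predictor therefore admits one problem on which its bound in terms of $\min\{V_T,E_T\}$ is $\Omega(1/T)$ at all horizons. The reactive rule already attains this order, although a constant response would have zero gap.

For any $T_{\max}$, Theorems 4.3 and 4.4(a) also hold for all the stated $T\le T_{\max}$ on some $\mathbb R^{d_y}$, with the same constants (Appendix A.4).

**Nearest-point access.** The motion of the sets does not by itself prevent prediction.

**Proposition 4.5 (Projections restore the gain).** *Suppose Assumption 4.1 holds and nearest points in the solution sets exist. Let $T_j=m_1\cdots m_j$ for integers $m_j\ge2$. There is a method that uses no gradients, computes one nearest point in $\mathcal S(x_t)$ after outputting $\xi_t$, and satisfies, for every $n$,*

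$$\sum_{j=1}^nT_jR_{T_j}\le\frac{L\kappa^2}{2}\Big(4+\sum_{j=1}^n\frac1{m_j}\Big).\tag{12}$$

With $m_j=(j+1)^2$ this gives $R_{T_j}=o(1/T_j)$, including on the problems of Theorem 4.4.

## 5 CONCLUSION

We determined the gain that fixed-budget prediction can guarantee, in unrestricted dimension, on a fixed PL lower-level problem with Lipschitz gradients. For unique responses the guarantee is summability across scales, and linear extrapolation attains it given a sufficient budget. For nonunique responses no improvement in order can be guaranteed.

These results concern tracking along a prescribed upper path, and do not bound the stationarity rate of the coupled iteration. We do not know whether Theorem 4.4 holds for all horizons in a fixed finite dimension, or with convex lower-level objectives.

## A APPENDIX

Throughout, $c$ and $C$ denote positive absolute constants.

### A.1 Proofs for Predictive Tracking of Unique Responses

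**Lemma A.1 (Second differences across scales).** *Extend $g\in L^2([0,1];\mathcal H)$ by zero, put $I_t=[(t-1)/T,t/T]$, and define*

$$W_T(g)^2:=T\sum_{t=1}^T\Big\|\int_{I_t}g-\int_{I_{t-1}}g\Big\|^2.$$

*Then $\sum_{j\ge0}\max_{2^j\le T<2^{j+1}}W_T(g)^2\le36^2\|g\|_2^2$.*

*Proof.* By Cauchy–Schwarz, $W_T(g)^2\le\int_0^1\|g(s)-g(s-1/T)\|^2ds$, so $W_T$ is a continuous seminorm. Take the orthogonal Haar decomposition $g=\sum_{k\ge0}g_k$. The function $g_k$ is constant on dyadic intervals of length $2^{-k}$. For $k\ge1$ it has mean zero on those of length $2^{1-k}$. Let $2^j\le T<2^{j+1}$.

If $k\le j$, the difference $g_k(s)-g_k(s-1/T)$ is nonzero only within $1/T$ after a jump, where it equals that jump. The squared jumps sum to at most $4\cdot2^k\|g_k\|_2^2$. Hence $W_T(g_k)^2\le4\cdot2^{k-j}\|g_k\|_2^2$.

If $k>j$, cancellation leaves a part of $I_t$ of length at most $2^{2-k}$, so $\|\int_{I_t}g_k\|^2\le2^{2-k}\int_{I_t}\|g_k\|^2$. Hence $W_T(g_k)^2\le32\cdot2^{j-k}\|g_k\|_2^2$.

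Thus $W_T(g)\le6\sum_k2^{-|j-k|/2}\|g_k\|_2$. Since $\sum_{n\in\mathbb Z}2^{-|n|/2}<6$, Young's convolution inequality gives the claim. □

*Proof of Theorem 4.2.* By (7), $z^\star$ is $\kappa$-Lipschitz. Put $z_t^\star=z^\star(t/T)$ and $z_{-1}^\star=z_0^\star$, and define

$$e_t=\|\xi_t-z_t^\star\|,\qquad\hat e_t=\|2\xi_{t-1}-\xi_{t-2}-z_t^\star\|,\qquad b_t=\|z_t^\star-2z_{t-1}^\star+z_{t-2}^\star\|.$$

By (6) and (8), $\Delta_t\le\frac L2q\hat e_t^2$ and $e_t^2\le\kappa q\hat e_t^2\le\hat e_t^2/36$. Also $\hat e_t\le2e_{t-1}+e_{t-2}+b_t$, with $e_0=e_{-1}=0$. Taking Euclidean norms over $t$ gives $\|\hat e\|\le\frac12\|\hat e\|+\|b\|$. Therefore

$$TR_T\le2Lq\,T\|b\|^2=2Lq\,W_T(\dot z^\star)^2,$$

and Lemma A.1 proves (9). □

### A.2 Smooth Realization, Chains, and the Resisting Oracle

**Lemma A.2 (Realization).** *Let $\Phi$ be given by (4)–(5), and put $\delta=\operatorname{dist}(y,\mathcal C(s))$.*

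1. *$c\delta^2\le\Phi(s,y)\le C\delta^2$, and $\nabla\Phi$ is $C$-Lipschitz in $(s,y)$.*
2. *$\|\nabla_y\Phi(s,y)\|\ge c\delta$.*
3. *$\nabla_y\Phi(s,y)$ is a finite linear combination of vectors $y-\operatorname{proj}_Q(y)$, where $Q\in\{\mathcal C_{\rho,\sigma},\mathcal D_{\rho,\sigma}\}$, $\rho>\delta/32$ and $|s-\sigma|<\rho/64$. The term for $\mathcal C_{\rho,\sigma}$ occurs only if $\operatorname{dist}(y,\mathcal D_{\rho,\sigma})>4\operatorname{dist}(y,\mathcal C_{\rho,\sigma})$.*

*Proof.* Let $\Phi_\rho$ be the summand for scale $\rho$, and let $a,b$ denote the arguments of $\Theta$. A term with nonzero weight $\psi$ has $|s-\sigma|<\rho/64$. Hence

$$d_H(\mathcal C_{\rho,\sigma},\mathcal C(s))\le\rho/32,\qquad|a-\delta/\rho|\le1/32,\qquad b\ge a.\tag{13}$$

It follows that $\Phi_\rho=0$ if $\delta\le3\rho/32$, and $\Phi_\rho=2\rho^2$ if $\delta\ge31\rho$. In both cases $\nabla\Phi_\rho=0$. Since always $0\le\Phi_\rho\le2\rho^2$, summing over $\rho$ gives $c\delta^2\le\Phi\le C\delta^2$.

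For a closed convex set $Q$, the function $\frac12\operatorname{dist}(\cdot,Q)^2$ has the $1$-Lipschitz gradient $y-\operatorname{proj}_Q(y)$. So each factor $\chi_{\alpha,\beta}(\operatorname{dist}(\cdot,Q)/\rho)$ has a gradient that is bounded by $C/\rho$ and is $C/\rho^2$-Lipschitz. The same holds for the factors $\psi$, at most two of which are nonzero at any $s$. Thus $\nabla\Phi_\rho$ is bounded by $C\rho$ and is $C$-Lipschitz.

The series for $\Phi$ and for its gradient converge locally uniformly. At any point at most nine scales have nonzero gradient, so at most eighteen contribute to a difference of two gradients. This proves part 1.

Part 3 follows from the chain rule. Indeed, $\partial_a\Theta\ne0$ requires either $a<1/4$ and $b>1$, or $a<5$ and $b>20$.

For part 2, assume $\delta>0$ and let $n=(y-\operatorname{proj}_{\mathcal C(s)}(y))/\delta$. Convexity gives $\langle y-w,n\rangle\ge\delta$ for all $w\in\mathcal C(s)$. A contributing scale has $\rho/32<\delta/3$, so (13) yields

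$$\langle y-w,n\rangle\ge2\delta/3\qquad\text{for all }w\in\mathcal C_{\rho,\sigma}\supseteq\mathcal D_{\rho,\sigma}.$$

As $\Theta$ is nondecreasing in both arguments, every term contributes nonnegatively to $\langle\nabla_y\Phi,n\rangle$.

Now consider the scale with $2\le\delta/\rho<4$, for which $a\in[1.9,4.1]$. If $b\le25$, then $\partial_b\Theta\ge\chi_{1,30}'(b)\ge c$. If $b>25$, then $\partial_a\Theta\ge\chi_{1,5}'(a)\ge c$. In either case the corresponding set is within $25\rho$ of $y$. The weights $\psi$ sum to one, so this scale contributes at least $c\rho\cdot(2\delta/3)/(25\rho)$. □

**Chains.** A *chain* is a finite list of coordinates numbered $0,\dots,N$, and entry $0$ is its *head*. Given disjoint chains, define a linear map $A$ on each chain by

$$(Az)_0=z_0,\qquad(Az)_m=z_m-\tfrac12z_{m-1}\quad(m\ge1),$$

and let $A$ fix all other coordinates. All our sets will require the non-head entries to vanish. Put

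$$\bar f(s,z):=\Phi(s,Az).$$

Since $\|A-I\|\le1/2$, Lemma A.2 shows that $\bar f$ satisfies Assumption 4.1 with absolute constants. Its minimum value is zero, and its solution sets are $A^{-1}\mathcal C(s)$.

Call a coordinate *idle* in a set $Q$ if $Q$ is the product of an interval containing $0$ in that coordinate and a set in the other coordinates. The interval may be $\{0\}$, so non-head chain entries are always idle.

**Lemma A.3 (Progress along chains).** *Let $y=Az$, $w=\operatorname{proj}_{\mathcal C(s)}(y)$ and $\delta=\|y-w\|$.*

1. *Each coordinate in the support of $\nabla_z\bar f(s,z)$ lies in the support of $z$, is a chain neighbor of such a coordinate, or is not idle in some set $Q$ occurring in Lemma A.2(3).*
2. *If $z$ vanishes at entry $m$ of a chain, then the head $w_0$ of that chain satisfies $|w_0|\le2^{m+1}\delta$.*

*Proof.* If $y$ vanishes at a coordinate idle in $Q$, then so does $y-\operatorname{proj}_Q(y)$. The map $A$ extends a support only by successors, and $A^*$ only by predecessors. Since $\nabla_z\bar f=A^*\nabla_y\Phi$, part 1 follows.

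For part 2, we have $\sum_{l=0}^m2^ly_l=2^mz_m=0$, and $w_l=0$ for $l\ge1$. Thus $w_0=\sum_{l=0}^m2^l(w_l-y_l)$, and Cauchy–Schwarz applies. □

A *run* of a method is specified by a horizon and a seed. Round $t$ of a run has *moves* $m=0,\dots,K$. The first $K$ are the queries and the last is the output.

**Lemma A.4 (One resisting oracle for many runs).** *Fix a method and a collection of its runs. Give every coordinate of $\bar f$ and every move a rank in a totally ordered set, with finitely many of them at or below each rank. Suppose that:*

- *ranks increase strictly along each run;*
- *for every query and every upper point $s$ allowed for it, if $z$ is supported on coordinates ranked below that query, then $\nabla_z\bar f(s,z)$ is supported on coordinates ranked below the next move of the run.*

*Then there is a linear isometry $U$ into $\ell_2$ such that, on*

$$f(s,z):=\bar f(s,U^*z)+\tfrac12\|z-UU^*z\|^2,\tag{14}$$

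*every move $z$ has $U^*z$ supported on coordinates ranked below that move.*

*Proof.* Process coordinates and moves in order of rank, with moves first in a tie. At a coordinate, choose its column of $U$ to be a unit vector orthogonal to the finitely many earlier columns and moves. At a move, let the method compute it from the earlier answers in its run.

We check that these answers are already determined. For an earlier query $z$, all columns processed after it are orthogonal to $z$. So $U^*z$ is known and has the stated support. This determines $f(s,z)$, $\partial_sf(s,z)$ and $UU^*z$. By hypothesis, $U\nabla_z\bar f(s,U^*z)$ involves only columns already chosen. The simulated runs are therefore the actual runs on $f$. □

The function (14) satisfies Assumption 4.1 with absolute constants $(L_0,\mu_0)$. Its solution sets are $UA^{-1}\mathcal C(s)$, and

$$G(s,z)\ge c\operatorname{dist}(AU^*z,\mathcal C(s))^2.\tag{15}$$

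### A.3 Sharpness for Unique Responses

*Proof of Theorem 4.3.* For each level $j\ge1$ and odd $i$ with $0<i<2^j$, take a chain $(j,i)$ with entries $0,\dots,K$. Let $\gamma(s)$ have heads

$$\sqrt{\varepsilon_j}\,\big(2^{-j}-|s-i2^{-j}|\big)_+$$

and all other entries zero. At almost every $s$, at most one head per level is moving, so $\gamma$ is $1$-Lipschitz. Also $\gamma(0)=0$. Use $\mathcal C(s)=\{\gamma(s)\}$ and $\mathcal C_{\rho,\sigma}=\mathcal D_{\rho,\sigma}=\{\gamma(\sigma)\}$.

Give entry $m$ of chain $(j,i)$ the rank $(j,i,m)$. Give move $m$ of round $t$ at horizon $2^j$ the rank $(j,t,m)$. Order the ranks lexicographically.

Consider a query of rank $(j,t,m)$ at $s=t'2^{-j}$, where $t'\le t$. Let $\sigma\in(\rho/64)\mathbb Z$ satisfy $|s-\sigma|<\rho/64$. If $\rho/64\le2^{-j}$, then $\sigma=s$. Otherwise $\sigma\in2^{1-j}\mathbb Z$. In both cases $\gamma(\sigma)$ is supported on the levels below $j$ and, if $t'$ is odd, the head of chain $(j,t')$. Lemma A.3(1) now verifies the hypothesis of Lemma A.4.

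On the resulting $f$, for odd $t$, the vector $U^*\xi_t$ vanishes at entry $K$ of chain $(j,t)$. Lemma A.3(2) and (15) give $\Delta_t\ge c\,4^{-K}\varepsilon_j4^{-j}$. Summing over the $2^{j-1}$ odd rounds proves (10). □

### A.4 The Lower Bound for Nonunique Responses

Put $h_1=1$ and $h_{k+1}=2^{-N_k-16}h_k$, where

$$N_k=K\ \text{ in case (a)},\qquad N_k=K+1/h_k\ \text{ in case (b)}.$$

Level $k$ consists of the coordinate $u_k$ and chains $(k,i)$ for $1\le i\le1/h_k$. Chain $(k,i)$ has entries $0,\dots,N_k$ and head $r_{k,i}$.

Let $\mathcal B$ be the set where $0\le u_k\le h_k$, $r_{k,i}\ge0$, and all non-head chain entries vanish. For $0\le p\le j\le\infty$, define the closed convex sets

$$Q_{j,p}(s):=\Big\{y\in\mathcal B:\ r_{k,i}+\sum_{l=k}^pu_l\ge h_k-|s-ih_k|\ \text{ for all }k\le j\text{ and all }i\Big\}.$$

Put $\mathcal C=Q_{\infty,\infty}$, $\mathcal C_j=Q_{j,j}$ and $\mathcal D_j=Q_{j,j-1}$, with $\mathcal D_0=\mathcal C_0=\mathcal B$. Thus $\mathcal C_j$ ignores the levels finer than $j$, and its subset $\mathcal D_j$ also ignores $u_j$.

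**Lemma A.5 (Geometry of the solution sets).** *These sets are nonempty, and the following hold.*

1. *$\mathcal C$ is $1$-Lipschitz, $0\in\mathcal C(0)$, and the sets $\mathcal C(s)$ have a common point.*
2. *$d_H(\mathcal C_j(s),\mathcal C(s))\le2h_{j+1}$.*
3. *If $j\ge1$ and $u_j(y)=0$, then $\operatorname{dist}(y,\mathcal D_j(s))\le3\operatorname{dist}(y,\mathcal C_j(s))$.*
4. *All coordinates of level greater than $j$ are idle in $\mathcal C_j(s)$ and $\mathcal D_j(s)$. In $\mathcal D_j(s)$, so are $u_j$ and every $r_{j,i}$ with $|s-ih_j|\ge h_j$.*

*Proof.* We first describe a repair step. Given a point of $\mathcal B$, an index $p\le\infty$ and an amount $\tau\ge0$, put $M_k=\sum_{l=k}^p(h_l-u_l)$. For each $k\le p$, increase $u_k$ by

$$\min\{\tau,M_k\}-\min\{\tau,M_{k+1}\}\ \in\ [0,h_k-u_k].$$

The point stays in $\mathcal B$. The increments sum to at most $\tau$, so it moves by at most $\tau$. For each $k\le p$, either $\sum_{l=k}^pu_l$ increases by $\tau$, or $u_k$ reaches $h_k$. Hence the step simultaneously repairs all constraints of levels $k\le p$, with sums ending at $p$, that were violated by at most $\tau$.

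Taking $p=\infty$ and $\tau=|s-s'|$ shows that $\mathcal C$ is $1$-Lipschitz. At $s=0$ all right-hand sides are nonpositive, so $0\in\mathcal C(0)$. The point with $u_k=h_k$ for all $k$ and all other coordinates zero lies in every $\mathcal C(s)$ and $\mathcal C_j(s)$. Raising its level-$j$ heads to $h_j$ puts it in $\mathcal D_j(s)$.

For part 2, note that $\sum_{l>j}h_l\le2h_{j+1}$. A point of $\mathcal C_j(s)$ enters $\mathcal C(s)$ when we set $u_l=h_l$ for all $l>j$. A point of $\mathcal C(s)$ enters $\mathcal C_j(s)$ after a repair step with $p=j$ and $\tau=2h_{j+1}$.

For part 3, let $w=\operatorname{proj}_{\mathcal C_j(s)}(y)$ and $\tau=u_j(w)\le\|y-w\|$. The point $w$ violates each constraint of $\mathcal D_j(s)$ by at most $\tau$. Apply a repair step with $p=j-1$, and add $\tau$ to the at most two heads $r_{j,i}$ with $|s-ih_j|<h_j$. The result lies in $\mathcal D_j(s)$, within $\sqrt3\,\tau$ of $w$.

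Part 4 follows from the definitions, because a constraint with nonpositive right-hand side is redundant on $\mathcal B$. □

*Proof of Theorem 4.4.* Let $l(\rho)$ be the least $l\ge0$ with $\rho\ge128h_{l+1}$. Use

$$\mathcal C_{\rho,\sigma}=\mathcal C_{l(\rho)}(\sigma),\qquad\mathcal D_{\rho,\sigma}=\mathcal D_{l(\rho)}(\sigma).$$

Condition (4) holds by Lemma A.5(2).

*Step 1: distance from the solution set.* Let $h_j\le s\le1$, and let $i$ be an integer nearest to $s/h_j$. Suppose $z$ vanishes at $u_j$ and at entry $m$ of chain $(j,i)$. Put $w=\operatorname{proj}_{\mathcal C(s)}(Az)$ and $\delta=\|Az-w\|$. Constraint $(j,i)$ and Lemma A.3(2) give

$$h_j/2\le r_{j,i}(w)+u_j(w)+2h_{j+1}\le2^{m+1}\delta+\delta+h_j/4.$$

Therefore

$$\delta\ge2^{-m-4}h_j.\tag{16}$$

*Step 2: ranks.* For each horizon $T$, let $j(T)$ be the least $j$ with $8(K+1)Th_j\le1$. Then $j(T)\ge2$. Assign lexicographically ordered ranks as follows:

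- entry $m$ of chain $(k,i)$ has rank $(k,\ i+8m)$;
- the coordinate $u_k$ has rank $(k,\infty)$;
- move $m$ of round $t$ at horizon $T$ has rank $(j,\theta)$, where $j=j(T)$ and $\theta=t/(Th_j)+8m-4$.

Each level has finitely many coordinates and moves. Along a run, $\theta$ increases by at least $8$ at every move.

*Step 3: queries disclose neither $u_j$ nor any finer level.* Consider a query of rank $(j,\theta)$ at an allowed point $s$, and let $z$ be supported below this rank. Then $z$ vanishes at $u_j$ and on all finer levels. Let $i$ be an integer nearest to $s/h_j$.

We claim that $i+8N_j>\theta$. In case (a), $s=t/T$, so $i+8N_j\ge t/(Th_j)-\frac12+8K>\theta$. In case (b), $\theta\le1/h_j+8K<8N_j$. Thus $z$ vanishes at the last entry of chain $(j,i)$, and (16) gives

$$\delta\ge2^{-N_j-4}h_j=2^{12}h_{j+1}.$$

Every scale occurring in Lemma A.2(3) then has $\rho>128h_{j+1}$, so $l(\rho)\le j$. If $l(\rho)<j$, all coordinates of level at least $j$ are idle in both sets.

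If $l(\rho)=j$, Lemmas A.2(3) and A.5(3) show that only $\mathcal D_j(\sigma)$ occurs. In this case $\rho<128h_j$, so $|s-\sigma|<2h_j$. By Lemma A.5(4), a coordinate of level at least $j$ that is not idle in $\mathcal D_j(\sigma)$ must be a head $r_{j,i'}$ with

$$i'<s/h_j+3\le\theta+7.$$

Finally, the chain neighbors of the support of $z$ are ranked below $(j,\theta+8)$. By Lemma A.3(1), $\nabla_z\bar f(s,z)$ is supported below $(j,\theta+8)$, which is the rank of the next move.

So Lemma A.4 supplies one function $f$ for all horizons and seeds. By Lemma A.5(1), its solution sets are convex and have a common point, and $0\in\mathcal S(0)$.

*Step 4: the gap.* Consider the output of round $t$, and let $i$ be an integer nearest to $t/(Th_j)$, where $j=j(T)$. Since $i+8K>\theta$, the vector $U^*\xi_t$ vanishes at entry $K$ of chain $(j,i)$, as well as at $u_j$. By (15) and (16),

$$\Delta_t\ge c\,4^{-K}h_j^2.$$

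In case (a), the minimality of $j$ gives, for every $T$,

$$h_j=2^{-K-16}h_{j-1}\ge\frac{2^{-K-19}}{(K+1)T}.$$

In case (b), take $T=\lfloor1/(8(K+1)h_j)\rfloor$ for $j\ge2$. Then $j(T)=j$ and $h_j\ge1/(16(K+1)T)$. Since $K+1\le2^K$, both cases yield (11). □

**Finite-dimensional versions.** Given $T_{\max}$, keep only the runs with $T\le T_{\max}$ and the levels up to the finest level $n$ assigned to them. In the proof of Theorem 4.4(a), also replace $l(\rho)$ by $\min\{l(\rho),n\}$. Condition (4) still holds because now $\mathcal C=\mathcal C_n$. The remaining arguments are unchanged, and Lemma A.4 needs only one dimension for each of the finitely many coordinates and moves.

### A.5 Tracking with Nearest Points

*Proof of Proposition 4.5.* Let $\pi_s$ be a fixed nearest-point map onto $\mathcal S(x(s))$, and put $T_0=1$. Define reference points by $w(0)=\xi_0$ and

$$w(s)=\pi_s\big(w(s-1/T_k)\big),$$

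where $k$ is the least index with $sT_k\in\mathbb Z$. Thus at a coarse grid time we project the reference point from the previous time of that coarse grid. These points do not depend on the horizon.

At horizon $T_j$, the method computes $w_t:=w(t/T_j)$ after round $t$, using one projection. Split the rounds into consecutive blocks of length $m_j$. The method outputs $\xi_t=w_{t-1}$ in the first round of each block, and $\xi_t=2w_{t-1}-w_{t-2}$ in the other rounds. For the analysis, put

$$d_t=\pi_{t/T_j}(w_{t-1})-w_{t-1},\qquad\mathcal E_j=T_j\sum_{t=1}^{T_j}\|d_t\|^2.$$

By (7), $\|d_t\|\le\kappa/T_j$, so $0\le\mathcal E_j\le\kappa^2$.

Consider a block from time $s$ to time $s'$, and let $\bar d$ be the mean of its vectors $d_t$. We have $w_t=w_{t-1}+d_t$ in every round of the block except possibly the last. Hence $w(s)+m_j\bar d\in\mathcal S(x(s'))$, and

$$\sum_{t\in\text{block}}\|d_t-\bar d\|^2=\sum_{t\in\text{block}}\|d_t\|^2-m_j\|\bar d\|^2\le\sum_{t\in\text{block}}\|d_t\|^2-\frac{\operatorname{dist}(w(s),\mathcal S(x(s')))^2}{m_j}.$$

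After multiplying by $T_j$ and summing over blocks, the right-hand side becomes $\mathcal E_j-\mathcal E_{j-1}$.

The distance from $\xi_t$ to $\mathcal S(x_t)$ is at most $\kappa/T_j$ in the first round of a block, and at most $\|d_t-d_{t-1}\|$ in the others. Within a block, the squares of these differences sum to at most $4\sum\|d_t-\bar d\|^2$. By (6),

$$T_jR_{T_j}\le\frac L2\Big(\frac{\kappa^2}{m_j}+4(\mathcal E_j-\mathcal E_{j-1})\Big).$$

Summing over $j$ proves (12). □
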